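\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\net}{\mathrm{net}}

\begin{document}
\title{Hessian approximations for networks of blackboxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many objective functions on $\R^n$ are computed by a network of blackbox modules, and one evaluation reveals the output of every module. For every wiring of such a network, we determine exactly how many evaluations are needed to approximate the Hessian. The answer is $(r+1)(r+2)/2$, where $r$ is the largest number of disjoint paths from the variables to the arguments of a single module. For derivatives of order $p$ it is $\binom{r+p}{p}$. Thus six evaluations suffice for any network of two-argument modules, whatever its dimension and depth. Seven suffice if the wiring is unknown. The count is attained by the \emph{network Hessian}, a matrix formula applied at random points. It needs no rank assumption, and its error bound is polynomial in the size and the true sensitivities of the network. In contrast, a deterministic method with a uniform error bound can need $(n+1)(n+2)/2$ evaluations even when $r=2$.
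\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with objective functions that can be evaluated, but whose derivatives are not supplied \cite{AH,CSV}. An evaluation may be a long simulation, so methods are compared by the number of evaluations they use. For unstructured functions, this number must grow with the dimension $n$; see \cite{Kerger} for a recent lower bound.

In model-based methods, the dimension enters through the cost of approximating derivatives. A simplex gradient takes $n+1$ evaluations. The nested-set Hessian of Hare, Jarry-Bolduc and Planiden \cite{HJP,HJP2} takes $(n+1)(n+2)/2$ on a minimal poised set. Following the calculus of simplex gradients \cite{HJ,Regis}, the paper \cite{HJP} also gives product, quotient and power rules, and it proposes to study what an optimization method gains by treating the pieces of a function separately. Those rules improve the accuracy and leave the number of evaluations unchanged. When source code is available, calculus achieves much more: automatic differentiation returns a gradient for the price of a few evaluations, regardless of $n$ \cite{GW}. We ask how much of this saving survives when the pieces are blackboxes.

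Consider a function $f$ computed by unknown modules, each acting on some of the variables and on the outputs of earlier modules. The user chooses only $x\in\R^n$, and then sees the output of each module. We attach to the wiring a \emph{width} $r$, which never exceeds the largest number of arguments of a module. Our main result, Theorem \ref{thm:count}, is that $\binom{r+p}{p}$ evaluations are necessary and sufficient to approximate the derivative of order $p$. The upper bound uses one batch of random points. The lower bound holds for every wiring and for all adaptive, randomized methods.

The difficulty is that the user cannot poise the sample set of an inner module. Its arguments may be dependent, or nearly so, at every $x$. Its derivatives then cannot be recovered, and the chain rule applied to simplex gradients can diverge or amplify errors exponentially with the depth (Example \ref{ex:fail}). The \emph{network Hessian} does not estimate the modules one by one. It takes as unknowns the products of their Taylor coefficients with their sensitivities, and finds all of these from one linear least-squares problem. The resulting error bound (Theorem \ref{thm:error}) contains no condition number of an inner sample set and no product of Lipschitz constants along a path.

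We also prove that randomness is needed for a uniform bound. We then treat unknown wiring, feedback loops, nonsmooth modules and hidden outputs. Finally, we show that $r$ replaces $n$ in the $O(n^{3/2}\eta^{-3/2})$ evaluation bound of \cite{DG} for finding a point with gradient norm at most $\eta$.

Local fitting has a long history. For one layer of modules, counts independent of $n$ are known for sparse Jacobians \cite{NR} and partially separable functions \cite{CT}. If the arguments of each module can be perturbed directly, then accurate submodels can be built and composed \cite{BOND,CHJ,Sob}. Our evaluation model is the one used for Bayesian optimization in \cite{AF}. The closest earlier idea that we know is the local ensemble tangent linear model \cite{Bishop}. It recovers the linearization of a time-stepping code from a number of runs governed by the stencil size, provided the local sample matrices have full rank. In control, \cite{Pfrommer} avoids exponential error growth for learned linear models by inserting feedback gains, which our user cannot do. To our knowledge, the exact count, the error bound without a rank assumption, and the separation from deterministic methods are new. Our change of unknowns is similar in spirit to system level synthesis \cite{SLS}, and disjoint paths play a related role in network identifiability \cite{HGB}.

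Section \ref{sec:prelim} defines networks and the network Hessian. Section \ref{sec:poised} shows that small random sets are poised for all modules at once. Section \ref{sec:error} proves the error bound, and Section \ref{sec:count} finds the minimal number of evaluations. Section \ref{sec:ext} gives the extensions and the application to optimization. Section \ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

We fix a point of interest $x^0\in\R^n$ and an order $p\geq1$; the Hessian is the case $p=2$. The tensor of derivatives of order $j$ is $\nabla^j$. We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear forms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $C_p$ stands for positive constants that depend only on $p$.

\begin{df}[Network]
A \emph{wiring} consists of an integer $N>n$ and nonempty sets $P_v\subseteq\{1,\dots,v-1\}$ for $v\in\{n+1,\dots,N\}$. Its graph has an arc from $u$ to $v$ whenever $u\in P_v$. The vertices $1,\dots,n$ are the \emph{inputs} and the others are the \emph{modules}. We assume that a directed path leads from each module to $N$. A \emph{network} assigns a function $\phi_v:\R^{P_v}\to\R$ to each module. It defines
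\[
z_j(x)=x_j\quad(j\leq n),\qquad z_v(x)=\phi_v\big((z_u(x))_{u\in P_v}\big)\quad(v>n),\qquad f=z_N.
\]
An \emph{evaluation} at $x$ returns the vector $z(x)\in\R^N$.
\end{df}

Until Section \ref{sec:ext}, the wiring is known, and each $\phi_v$ is an unknown function that is $\mathcal C^{p+1}$ near its argument at $x^0$.

\begin{df}[Width]
Let $r_v$ be the largest number of vertex-disjoint directed paths from the inputs to $P_v$, where paths of length zero are allowed. The \emph{width} of the wiring is $r=\max_vr_v$.
\end{df}

With $d=\max_v|P_v|$, we have $1\leq r\leq\min\{n,d\}$. An explicit formula, such as a long sum or product, can be split into two-argument operations, each of which has $r_v\leq2$.

\begin{df}[Taylor notation]
Let $\PP$ be the space of polynomials in $s\in\R^n$ of degree at most $p$ with no constant term. For $U\in\PP^N$ and a polynomial $q$ in $\xi\in\R^N$ with no constant term, let $q[U]\in\PP$ be $q(U_1,\dots,U_N)$ with all terms of degree above $p$ deleted. For $\Delta>0$ and $R\in\PP$, let
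\[
\|R\|_\Delta=\sum_{j=1}^p\frac{\Delta^j}{j!}\|\nabla^jR(0)\|_F.
\]
Let $T_u\in\PP$ be the Taylor polynomial of $z_u(x^0+s)-z_u(x^0)$. Let $\pi_v$ be the Taylor polynomial of degree $p$ of the increment of $\phi_v$, written in the increments $(\xi_u)_{u\in P_v}$ of its arguments.
\end{df}

The norm $\|\cdot\|_\Delta$ is submultiplicative for truncated products, because symmetrizing a tensor does not increase its Frobenius norm. The chain rule reads
\begin{equation}\label{eq:chain}
T_v=\pi_v[T],\qquad v>n.
\end{equation}

\begin{df}[Sensitivities]
Let $A\in\R^{N\times N}$ have its first $n$ rows equal to zero, and for $v>n$ let $A_{v,u}$ be the coefficient of $\xi_u$ in $\pi_v$. The \emph{sensitivities} $\lambda_{t,v}$ are the entries of $(\Id-A)^{-1}$. We set
\[
\Gamma=\max_{t>n}\Big(\sum_{v>n}\lambda_{t,v}^2\big(1+\|\pi_v\|^2\big)\Big)^{1/2},
\]
where $\|\pi_v\|$ is the Euclidean norm of the coefficients of $\pi_v$.
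\end{df}

The number $\lambda_{t,v}$ is the first-order effect on $z_t$ of an error committed in module $v$. These numbers already govern the rounding error of a single evaluation \cite{GW}.

The obvious way to use the network is to compute a generalized simplex gradient for each module, by applying the pseudoinverse of its observed argument increments, and then to apply the chain rule. This fails in two ways.

\begin{ex}\label{ex:fail}\normalfont
Let $n=2$ and $x^0=0$, and use the two columns of $\Delta Y$ as directions. Let $\mathbf a,\mathbf b$ be the rows of the generic matrix $Y\in\R^{2\times2}$. Powers of vectors are taken entrywise, and $[\cdot,\cdot]$ is the determinant. Let $z_3=x_1+x_1^2$, with $P_3=\{1\}$.

(i) Let $z_4=x_1+x_1^2+x_2^4$ with $P_4=\{1,2\}$, and let $f=z_3z_4$ with $P_5=\{3,4\}$. By Cramer's rule, the estimate of $\partial f/\partial x_2$ is
\[
\frac{[\mathbf a,\mathbf a^2]}{\Delta^2[\mathbf a,\mathbf b^4]}\cdot\frac{\Delta[\mathbf a,\mathbf a^2]}{[\mathbf a,\mathbf b]}\,(1+O(\Delta)),
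\]
which diverges as $\Delta\to0$.

(ii) Let $u_0=x_1+x_1^2$ be a module with arguments $x_1,x_2$. For $k=0,1,\dots$, add the two-argument modules
\[
u_k'=2u_k+x_2,\quad u_k''=u_k'-z_3,\quad u_k'''=u_k''-x_2,\quad u_{k+1}=u_k+0\cdot u_k'''.
\]
All sensitivities are at most $2$ in absolute value. The first three modules are recovered exactly. The arguments of the fourth always coincide, so its generalized simplex gradient is $(\frac12,\frac12)$. The estimate of $\partial u_k/\partial x_2=0$ is therefore $(3/2)^k\Delta[\mathbf a,\mathbf a^2]/[\mathbf a,\mathbf b]$.
\end{ex}

We now construct the replacement. Let $S=[s^1\ \cdots\ s^m]=\Delta Y\in\R^{n\times m}$ be a matrix of directions, with radius $\Delta_S=\max_i\|s^i\|$. Let $\delta^i\in\R^N$ be the recorded value of $z(x^0+s^i)-z(x^0)$, which may be inexact. These data cost $m+1$ evaluations.

\begin{df}[Blocks]
A \emph{block} is a pair $\beta=(v,P)$ with $v>n$ and $P\subseteq\{1,\dots,N\}\setminus\{v\}$. Its monomials are $\xi_v$ and the monomials of degrees $1,\dots,p$ in $(\xi_u)_{u\in P}$. Its \emph{data matrix} $Z_\beta$ has one column for each such monomial $\mu$, with entries $\mu(\delta^i)/\sqrt m$ for $i=1,\dots,m$. A family $\BB$ of blocks is \emph{admissible} if, for each module $v$, it contains a block $(v,P)$ with $P\supseteq P_v$. The \emph{standard family} consists of the blocks $(v,P_v)$.
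\end{df}

Fix an admissible family with $K$ blocks, each having at most $w$ monomials. For the standard family, $K=N-n$ and $w=\binom{d+p}{p}$. A coefficient vector $c_\beta$ for the monomials of $\beta$ defines a polynomial $q_{c_\beta}$. For $c=(c_\beta)_{\beta\in\BB}$, put $q_c=\sum_\beta q_{c_\beta}$. Let $D$ be the matrix that maps $c$ to the coefficients of $\xi_{n+1},\dots,\xi_N$ in $q_c$. It has full row rank.

\begin{df}[Network gradient and network Hessian]\label{df:net}
Let $\tau>0$, let $G$ be block diagonal with blocks $G_\beta=Z_\beta^\top Z_\beta+\tau^2\Id$, and set
\begin{equation}\label{eq:formula}
[c^{n+1}\ \cdots\ c^N]=G^{-1}D^\top\big(DG^{-1}D^\top\big)^{-1}.
\end{equation}
Write $q_{c^t}=\xi_t-\sum_{j\leq n}g^t_j\xi_j-h_t(\xi)$, where every term of $h_t$ has degree at least two. Let $\widehat T\in\PP^N$ solve
\begin{equation}\label{eq:fixed}
\widehat T_j=s_j\quad(j\leq n),\qquad \widehat T_t=(g^t)^\top s+h_t[\widehat T]\quad(t>n).
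\end{equation}
The \emph{network derivative} of order $j\leq p$ is $\nabla^j_{\net}f(x^0;S)=\nabla^j\widehat T_N(0)$.
\end{df}

The terms of degree $j$ in $h_t[\widehat T]$ involve only terms of lower degree in $\widehat T$. Hence \eqref{eq:fixed} has exactly one solution, and $p$ substitutions find it, whatever the depth. In particular,
\[
\nabla_{\net}f(x^0;S)=g^N,\qquad \nabla^2_{\net}f(x^0;S)=J^\top\nabla^2h_N(0)J,
\]
where $J^\top=[\Id_n\ g^{n+1}\ \cdots\ g^N]$. The matrix $DG^{-1}D^\top$ is positive definite, and its nonzero entries correspond to modules that occur in a common block.

For a single module with $n$ arguments, the limit $\tau\to0$ gives the generalized simplex gradient when $p=1$. When $p=2$, it gives the Hessian of the quadratic interpolant on any set poised for quadratic interpolation. On the minimal poised sets constructed in \cite{HJP}, this is the nested-set Hessian.

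\section{Minimal poised sets for a network}\label{sec:poised}

Poisedness in the argument space of a module may be impossible. We therefore measure it on functions of $x$.

\begin{df}[Poisedness constant]
For $\beta\in\BB$, let $W_\beta\subseteq\PP$ be the linear space of all polynomials $q_{c_\beta}[T]$. Put $\|R\|_S=(\frac1m\sum_iR(s^i)^2)^{1/2}$. The \emph{poisedness constant} $\kappa$ is the least number such that
\[
\|R\|_\Delta\leq\kappa\|R\|_S\qquad\text{for all }\beta\in\BB\text{ and }R\in W_\beta,
\]
and $\kappa=\infty$ if there is no such number.
\end{df}

The spaces $W_\beta$ are unknown to the user. However, they do not depend on $S$, and their dimension is controlled by the width.

\begin{prop}\label{prop:dim}
For the standard family, $\dim W_\beta\leq\binom{r+p}{p}-1$ for every $\beta$.
\end{prop}

\begin{proof}
Let $\beta=(v,P_v)$. By Menger's theorem, some set $X$ of $r_v$ vertices meets every path from an input to $P_v$. Let $V\subseteq\PP$ be spanned by the $\mu[T]$, where $\mu$ runs over the monomials of degrees $1,\dots,p$ in $(\xi_u)_{u\in X}$. Then $\dim V\leq\binom{r+p}{p}-1$, and $V$ is closed under truncated products.

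We claim that $T_u\in V$ whenever $X$ meets every path from an input to $u$. This is clear if $u\in X$. Otherwise $u$ is a module, and every vertex of $P_u$ has the same property, so the claim follows from \eqref{eq:chain} by induction on $u$. Thus $T_u\in V$ for $u\in P_v$, and $T_v\in V$ by \eqref{eq:chain}. Hence $W_\beta\subseteq V$.
\end{proof}

We use three published inequalities. In the first two, $y$ is a standard normal vector in $\R^n$, and $\varphi$ is a polynomial of degree at most $p$ with $\mathbb E\varphi(y)^2=1$.
\begin{enumerate}[(F1)]
\item For all $a>0$, $\Pr(|\varphi(y)|\leq a)\leq C_pa^{1/p}$ \cite{CW}.
\item $\mathbb E\varphi(y)^4\leq9^p$ \cite[Chapter 5]{Janson}.
\item Let $X_1,\dots,X_m\in\R^k$ be independent and identically distributed, with $\mathbb EX_1X_1^\top=\Id$ and $\mathbb E(a^\top X_1)^4\leq h\|a\|^4$ for all $a$. There is an absolute constant $C$ such that, if $m\geq Ch(k+\log(2/\alpha))$, then $\frac1m\sum_iX_iX_i^\top\succeq\frac12\Id$ with probability at least $1-\alpha$ \cite{Oliveira}.
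\end{enumerate}

\begin{prop}[Random sets are poised]\label{prop:random}
Let the columns $y^1,\dots,y^m$ of $Y$ be independent standard normal vectors. Suppose that $\dim W_\beta\leq k\leq m$ for all $\beta\in\BB$. Let $\alpha\in(0,1)$ and $\gamma=n^{\lfloor(p-1)/2\rfloor/2}$, so that $\gamma=1$ for gradients and Hessians.
\begin{enumerate}[(i)]
\item For each $\Delta>0$, with probability at least $1-\alpha$, we have $\kappa\leq C_p\gamma m(mK/\alpha)^p$.
\item If $m\geq C_p(k+\log(2K/\alpha))$, then for each $\Delta>0$, with probability at least $1-\alpha$, we have $\kappa\leq C_p\gamma$.
\item For almost every $Y$, the constant $\kappa$ remains bounded as $\Delta\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
For $R\in\PP$, put $\widetilde R(y)=R(\Delta y)$. We first show that
\begin{equation}\label{eq:L2}
\|R\|_\Delta\leq C_p\gamma\big(\mathbb E\widetilde R(y)^2\big)^{1/2}.
\end{equation}
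For a homogeneous polynomial $H$ of degree $j$, write $|H|=\|\nabla^jH\|_F/j!$. Let $\mathcal L$ be the Laplacian, and let $H_0,\dots,H_p$ be the homogeneous parts of $e^{\mathcal L/2}\widetilde R$. Then $\widetilde R=\sum_je^{-\mathcal L/2}H_j$ is the Hermite expansion, so $\mathbb E\widetilde R(y)^2=\sum_jj!\,|H_j|^2$. By Cauchy--Schwarz, $|\mathcal LH|\leq j(j-1)\sqrt n\,|H|$. The parts of $\widetilde R$ of positive degree involve at most $\lfloor(p-1)/2\rfloor$ applications of $\mathcal L$, and the sum of their norms is $\|R\|_\Delta$. This proves \eqref{eq:L2}.

Fix $\beta$ with $k'=\dim W_\beta>0$. Choose a basis of $\{\widetilde R:R\in W_\beta\}$ that is orthonormal for the Gaussian measure. Let $X_i\in\R^{k'}$ list its values at $y^i$.

(i) Let $\Phi$ be the square matrix with rows $X_1^\top,\dots,X_{k'}^\top$. Condition on all rows but one, and apply (F1) to a unit vector orthogonal to them. A union bound shows that, with probability at least $1-\alpha/K$, every row is at distance at least $a=(\alpha/(C_pmK))^p$ from the span of the others. These distances are the reciprocals of the norms of the columns of $\Phi^{-1}$. Hence $\|\Phi^{-1}\|\leq\sqrt m/a$, and $(\mathbb E\widetilde R(y)^2)^{1/2}\leq(m/a)\|R\|_S$ on $W_\beta$. Now use \eqref{eq:L2} and a union bound over $\beta$.

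(ii) By (F2) and (F3), with probability at least $1-\alpha/K$ we have $\mathbb E\widetilde R(y)^2\leq2\|R\|_S^2$ on $W_\beta$. Conclude in the same way.

(iii) As in \cite{dBR}, choose a basis $R^1,\dots,R^{k'}$ of $W_\beta$ adapted to the order of vanishing at $0$. Its lowest-degree homogeneous parts $R^l_0$, of degrees $j_l$, are then linearly independent. By the argument for (i), the matrix $(R^l_0(y^i))_{i,l}$ almost surely has full column rank. As $\Delta\to0$, the rescaled basis $\Delta^{-j_l}R^l$ is bounded in $\|\cdot\|_\Delta$, and its matrix of values at $s^1,\dots,s^m$ tends to $(R^l_0(y^i))_{i,l}$. Thus $\|R\|_\Delta/\|R\|_S$ remains bounded on $W_\beta\setminus\{0\}$. There are finitely many blocks, so (iii) follows.
\end{proof}

The bounds in (i) and (ii) are the same for all choices of the modules, however degenerate.

\section{Error bound for the network Hessian}\label{sec:error}

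The next theorem is deterministic and applies to any directions. Let $\overline Z_\beta$ be the matrix obtained from $Z_\beta$ by replacing each $\mu(\delta^i)$ with $\mu[T](s^i)$. Define
\[
\rho=\max_{\beta\in\BB}\|Z_\beta-\overline Z_\beta\|,\qquad \theta=\sqrt{1+\rho^2/\tau^2},\qquad b=\max_u\|T_u\|_\Delta.
\]
The number $\rho$ collects the Taylor remainders and any errors in the recorded values.

\begin{thm}[Error bound for the network derivatives]\label{thm:error}
Let $\BB$ be admissible, let $\kappa<\infty$, and set $E=2\kappa\sqrt K\,\Gamma\theta^2\tau$. If
\begin{equation}\label{eq:small}
4\theta\sqrt{Kw}\,\Gamma\,(b+E)\leq1,
\end{equation}
then $\|\widehat T_t-T_t\|_\Delta\leq E$ for every $t$. In particular,
\[
\sum_{j=1}^p\frac{\Delta^j}{j!}\big\|\nabla^j_{\net}f(x^0;S)-\nabla^jf(x^0)\big\|_F\leq2\kappa\sqrt K\,\Gamma\Big(\tau+\frac{\rho^2}{\tau}\Big).
\]
\end{thm}

\begin{proof}
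Fix $t>n$ and write $c=c^t$. By \eqref{eq:formula}, this vector minimizes $c^\top Gc$ subject to $Dc=e^t$, where $e^t$ is the unit vector belonging to module $t$.

\textbf{Step 1: the true network gives a feasible point.} For each module $v$, choose a block $\beta=(v,P)$ with $P\supseteq P_v$, and let $\bar c_\beta$ list the coefficients of $\lambda_{t,v}(\xi_v-\pi_v)$. Set $\bar c_\beta=0$ on the remaining blocks. Then $\|\bar c\|\leq\Gamma$. The linear part of $q_{\bar c}$ is
\[
\sum_{v>n}\lambda_{t,v}\big((\Id-A)\xi\big)_v=\xi_t-\sum_{j\leq n}\lambda_{t,j}\xi_j,
\]
so $D\bar c=e^t$. By \eqref{eq:chain}, $\overline Z_\beta\bar c_\beta=0$, and hence $\|Z_\beta\bar c_\beta\|\leq\rho\|\bar c_\beta\|$. Therefore
\begin{equation}\label{eq:energy}
c^\top Gc\leq\bar c^\top G\bar c\leq\theta^2\tau^2\Gamma^2.
\end{equation}
Since $G\succeq\tau^2\Id$ and $Dc=e^t$, the $\ell_1$-norm of $c$ satisfies
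\begin{equation}\label{eq:l1}
1\leq\|c\|_{\ell_1}\leq\theta\sqrt{Kw}\,\Gamma.
\end{equation}

\textbf{Step 2: the true Taylor polynomials nearly solve \eqref{eq:fixed}.} For each block, Cauchy--Schwarz gives
\[
\|q_{c_\beta}[T]\|_S=\|\overline Z_\beta c_\beta\|\leq\|Z_\beta c_\beta\|+\rho\|c_\beta\|\leq\theta\,(c_\beta^\top G_\beta c_\beta)^{1/2}.
\]
We apply the definition of $\kappa$ to each block separately, and then add. By \eqref{eq:energy},
\begin{equation}\label{eq:residual}
\|q_c[T]\|_\Delta\leq\kappa\theta\sum_\beta(c_\beta^\top G_\beta c_\beta)^{1/2}\leq\kappa\theta\sqrt K\,(c^\top Gc)^{1/2}\leq\frac E2.
\end{equation}

\textbf{Step 3: the system \eqref{eq:fixed} is stable.} Give $\PP^N$ the norm $\|U\|=\max_u\|U_u\|_\Delta$, and write \eqref{eq:fixed} as $\widehat T=\Psi(\widehat T)$. Component $t$ of $T-\Psi(T)$ is $0$ for $t\leq n$ and $q_{c^t}[T]$ for $t>n$. Thus $\|T-\Psi(T)\|\leq E/2$ by \eqref{eq:residual}.

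Let $U,U'$ lie in the closed ball of radius $E$ about $T$. Their norms are at most $b+E$, which is at most $1/4$ by \eqref{eq:small} and \eqref{eq:l1}. For a monomial $\mu$ of degree $k\geq2$, submultiplicativity gives
\[
\|\mu[U]-\mu[U']\|_\Delta\leq k(b+E)^{k-1}\|U-U'\|\leq2(b+E)\|U-U'\|.
\]
The coefficients of $h_t$ have $\ell_1$-norm at most $\|c^t\|_{\ell_1}$. By \eqref{eq:l1} and \eqref{eq:small}, it follows that $\|\Psi(U)-\Psi(U')\|\leq\frac12\|U-U'\|$. So $\Psi$ is a contraction of the ball into itself, and has a fixed point there. Its only fixed point is $\widehat T$.
\end{proof}

The proof contains no induction over the layers, which explains why errors do not compound with depth. We next express the bound through smoothness and noise levels.

\begin{cor}\label{cor:explicit}
Suppose that $\|\nabla^jz_u\|\leq j!\,L^j$ for all $u$ and $1\leq j\leq p+1$ on the closed ball of radius $\Delta_S$ about $x^0$. Suppose that $L\max\{\Delta_S,\sqrt n\,\Delta\}\leq1/2$, and that each value of each $z_u$ is recorded with error at most $\epsilon_f\leq1/4$. Then
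\begin{equation}\label{eq:rho}
b\leq2L\Delta,\qquad\rho\leq\bar\rho:=\sqrt w\,\big(4^p(L\Delta_S)^{p+1}+2p\,\epsilon_f\big).
\end{equation}
If $\tau=\bar\rho$ and $12\sqrt{Kw}\,\Gamma(L\Delta+2\kappa\sqrt K\,\Gamma\bar\rho)\leq1$, then for $1\leq j\leq p$,
\[
\big\|\nabla^j_{\net}f(x^0;S)-\nabla^jf(x^0)\big\|_F\leq4\,j!\,\kappa\sqrt K\,\Gamma\,\frac{\bar\rho}{\Delta^j}.
\]
\end{cor}

\begin{proof}
Since $\|\nabla^jz_u\|_F\leq n^{(j-1)/2}\|\nabla^jz_u\|$, we have $b\leq L\Delta\sum_{j\geq1}(L\Delta\sqrt n)^{j-1}\leq2L\Delta$.

Let $\mu$ be a monomial of degree $k\leq p$, and restrict $\mu(z(x)-z(x^0))$ to the segment from $x^0$ to $x^0+s^i$, parameterized by length. Each of its $k$ factors is at most $1/2$ in absolute value and has $j$th derivative at most $j!\,L^j$. By the Leibniz rule, the derivative of order $p+1$ of the product is at most $\binom{p+k}{k-1}(p+1)!\,L^{p+1}$. Its Taylor remainder is therefore at most $4^p(L\Delta_S)^{p+1}$. Recording errors change each factor by at most $2\epsilon_f$ and keep it in $[-1,1]$, so they change the product by at most $2p\,\epsilon_f$. Bounding $\|Z_\beta-\overline Z_\beta\|$ by the Frobenius norm gives \eqref{eq:rho}.

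For $\tau=\bar\rho$ we have $\theta\leq\sqrt2$ and $E\leq4\kappa\sqrt K\,\Gamma\bar\rho$. Then \eqref{eq:small} holds, and Theorem \ref{thm:error} applies.
\end{proof}

For example, take $p=2$, the standard family and $O(r^2+\log(N/\alpha))$ random evaluations. By Proposition \ref{prop:random}(ii), with probability at least $1-\alpha$, the conditions of the corollary imply
\[
\big\|\nabla^2_{\net}f(x^0;S)-\nabla^2f(x^0)\big\|_F\leq C\,d\sqrt N\,\Gamma\,\frac{L^3\Delta_S^3+\epsilon_f}{\Delta^2},
\]
where $C$ is an absolute constant. With exactly $(r+1)(r+2)/2$ evaluations, Proposition \ref{prop:random}(i) gives the same bound with a further factor polynomial in $r$, $N$ and $1/\alpha$.

\section{The minimal number of evaluations}\label{sec:count}

In this section, evaluations are exact. A \emph{method} may choose its points anywhere in $\R^n$, adaptively and at random, by any measurable rules.

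\begin{thm}[Exact evaluation count]\label{thm:count}
Fix a wiring of width $r$.
\begin{enumerate}[(i)]
\item Use the standard family with $m=\binom{r+p}{p}-1$ and $\tau=\Delta^{p+1}$, so that $\binom{r+p}{p}$ evaluations are made. For every network with this wiring and almost every $Y\in\R^{n\times m}$,
\[
\big\|\nabla^j_{\net}f(x^0;\Delta Y)-\nabla^jf(x^0)\big\|_F=O(\Delta^{p+1-j})\quad\text{as }\Delta\to0,\qquad1\leq j\leq p.
\]
\item Consider any sequence of methods, each using fewer than $\binom{r+p}{p}$ evaluations. There is a network with this wiring and polynomial modules on which their outputs do not converge in probability to $\nabla^pf(x^0)$.
\end{enumerate}
In particular, $(r+1)(r+2)/2$ evaluations are necessary and sufficient for order-1 Hessian accuracy.
\end{thm}

\begin{proof}
(i) By Propositions \ref{prop:dim} and \ref{prop:random}(iii), $\kappa=O(1)$ for almost every $Y$. By \eqref{eq:rho}, $b=O(\Delta)$ and $\rho=O(\Delta^{p+1})$. Thus $\theta=O(1)$ and $E=O(\Delta^{p+1})$. Condition \eqref{eq:small} holds for small $\Delta$, and Theorem \ref{thm:error} gives the claim.

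(ii) Translate so that $x^0=0$. Choose a module $v$ with $r$ disjoint paths from the inputs to $P_v$, and number the inputs so that these paths start at $1,\dots,r$. Also choose a path from $v$ to $N$. Let every module on these paths, other than $v$, copy its predecessor. Let $v$ apply a polynomial $\psi$ to the ends of the $r$ paths, and let all other modules return $0$. Then $f(x)=\psi(x_1,\dots,x_r)$, and an evaluation reveals nothing beyond one value of $\psi$.

Let $V$ be the span of the monomials $x_1^e\mu$, where $0\leq e\leq p$ and $\mu$ is a monomial of degree at most $p$ in $x_1,\dots,x_r$. Give $V$ the Euclidean norm of the coefficients, and let $\psi$ be standard normal in $V$. Put $\ell=\binom{r+p}{p}$. Fix one of the methods and its random seed, and let $V_0\subseteq V$ consist of the polynomials that vanish at all its points.

We use a standard property of Gaussian measures (see \cite{TWW}): given the answers, $\psi$ is a known polynomial plus a standard normal element of $V_0$. Indeed, each informative answer reveals one new orthogonal component of $\psi$, in a direction determined by the earlier answers, so the property follows by induction.

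There are fewer than $\ell$ points, so some polynomial $q$ in $x_1,\dots,x_r$ of degree at most $p$ and norm one vanishes at all of them. It has a coefficient of absolute value at least $\ell^{-1/2}$, say in degree $j$. Then $x_1^{p-j}q$ is a unit vector in $V_0$ with such a coefficient in degree $p$. Hence some entry of $\nabla^pf(0)$ is conditionally normal with standard deviation at least $\ell^{-1/2}$. Averaging over the answers and the seed, we obtain
\[
\Pr\big(\|\text{output}-\nabla^pf(0)\|_F\leq\eta\big)\leq\eta\sqrt\ell\qquad\text{for all }\eta>0.
\]
This holds for each method in the sequence. By Fatou's lemma, the set of $\psi$ for which the outputs converge in probability to $\nabla^pf(0)$ has measure at most $\eta\sqrt\ell$ for every $\eta$. It is therefore a null set.
\end{proof}

In part (i), the exceptional set of directions depends on the network. The next theorem shows that no deterministic choice, even an adaptive one, is uniformly good. In the worst case, a deterministic method gains nothing from the intermediate values.

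\begin{thm}[Randomness is necessary]\label{thm:det}
Let $x^0=0$ and $\ell=\binom{n+p}{p}$. There is a wiring with $d=2$ and $O(\ell^2)$ modules, and a family of networks on it with common bounds for $\Gamma$ and for $L$ on the unit ball, with the following property. Every deterministic method that uses fewer than $\ell$ evaluations has error at least $\ell^{-1/2}$ in some entry of $\nabla^pf(0)$ for some member of the family.
\end{thm}

\begin{proof}
First compute the $\ell$ monomials in $x$ of degree at most $p$, with at most one module each. Follow them with $\ell-1$ layers. A layer that receives $u_1,\dots,u_h$ puts $a_1=u_1$ and performs the rotations
\[
u_j'=a_j\cos\vartheta_j-u_{j+1}\sin\vartheta_j,\qquad a_{j+1}=a_j\sin\vartheta_j+u_{j+1}\cos\vartheta_j,\qquad1\leq j<h.
\]
It omits $a_h$ and passes $u_1',\dots,u_{h-1}'$ to the next layer. The last layer has a single output $u$, and the final module returns $f=\pm x_1^eu$ with $e\in\{0,\dots,p\}$. The family consists of all choices of the angles, the sign and $e$. It is parameterized by a compact set, which gives the common bounds.

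We fix the angles while the method runs. We may assume that it makes exactly $\ell-1$ evaluations. At the $k$th point, the angles of the first $k-1$ layers are already fixed. Choose those of layer $k$, one after another, so that all its outputs $u'_j$ vanish at this point. Every module after layer $k$ then returns $0$, whatever its parameters. So the entire answer is determined, and it remains valid under all later choices.

Rotations preserve orthonormality of coefficient vectors. Hence the final $u$ is a polynomial of degree at most $p$ and norm one, and it vanishes at every point evaluated. Choose $e$ so that $x_1^eu$ has a coefficient of degree $p$ with absolute value at least $\ell^{-1/2}$. The two signs produce identical answers, while an entry of $\nabla^pf(0)$ differs between them by at least $2\ell^{-1/2}$.
\end{proof}

For $p=2$, the $(n+1)(n+2)/2$ evaluations of the nested-set Hessian are thus optimal among deterministic methods on this family. By Proposition \ref{prop:random}(i) and Corollary \ref{cor:explicit}, six random evaluations reach any prescribed accuracy and confidence, uniformly over the same family.

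\section{Other networks and an application to optimization}\label{sec:ext}

The proof of Theorem \ref{thm:error} uses the network only through \eqref{eq:chain}, the invertibility of $\Id-A$, and the admissibility of $\BB$. It therefore covers \emph{networks with feedback}, in which $P_v$ may be any nonempty subset of $\{1,\dots,N\}\setminus\{v\}$. For these we assume that the equations $z_v=\phi_v((z_u)_{u\in P_v})$ have a solution at $x^0$ with $\Id-A$ invertible. An evaluation returns the nearby solution given by the implicit function theorem.

\begin{cor}[Feedback and unknown wiring]\label{cor:unknown}
Consider a network, with or without feedback, whose modules have at most $d<N$ arguments. The accuracy in Theorem \ref{thm:count}(i) is attained with $\binom{d+p}{p}$ evaluations if the wiring is known. It is attained with $\binom{d+p}{p}+1$ evaluations if only $d$ is known.
\end{cor}

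\begin{proof}
In the first case, use the standard family. Each block has at most $\binom{d+p}{p}$ monomials, and \eqref{eq:chain} is a linear relation among their images in $W_\beta$. Thus $\dim W_\beta\leq\binom{d+p}{p}-1$. In the second case, use all blocks $(v,P)$ with $|P|=d$. This family is admissible, and $\dim W_\beta\leq\binom{d+p}{p}$. In both cases, repeat the proof of Theorem \ref{thm:count}(i).
\end{proof}

In the second case $K\leq N^{d+1}$, so for fixed $d$ and $p$ the arithmetic cost and the bound of Corollary \ref{cor:explicit} remain polynomial in $N$. Take any program that performs a fixed sequence of smooth unary and binary operations. The intermediate values from seven runs give its Hessian to order 1, without knowledge of the operations or of their operands.

For gradients, smoothness of the modules can be dropped.

\begin{cor}[Nonsmooth modules]
Consider a network without feedback, of width $r$, whose modules are locally Lipschitz. Use the standard family with $p=1$, $m=r$ and $\tau=\omega\Delta$. For almost every $x^0$ and almost every $Y$,
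\[
\lim_{\omega\to0}\ \limsup_{\Delta\to0}\ \|\nabla_{\net}f(x^0;\Delta Y)-\nabla f(x^0)\|=0.
\]
\end{cor}

\begin{proof}
By Rademacher's theorem, all the $z_u$ are differentiable at almost every $x^0$. Put $T_u(s)=\nabla z_u(x^0)^\top s$. If $T_u(s)=0$ for all $u\in P_v$, then $T_v(s)=0$, because $\phi_v$ is locally Lipschitz. Hence \eqref{eq:chain} holds for some linear forms $\pi_v$, even where $\phi_v$ is not differentiable. Define $A$ and $\Gamma$ from these forms. Then $\rho=o(\Delta)$ and $b=O(\Delta)$. Moreover, $\kappa$ does not depend on $\Delta$ and is almost surely finite. Theorem \ref{thm:error} bounds the upper limit by $2\kappa\sqrt K\,\Gamma\omega$.
\end{proof}

If the intermediate values are hidden, the count is governed by the number of modules instead of the width. The rule below is not claimed to run in polynomial time. Its proof uses the dimension count that underlies the test sets of Heintz and Schnorr \cite{HS}.

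\begin{prop}[Hidden outputs]\label{prop:hidden}
Let $m=2M\big(\binom{d+p}{p}-1\big)$. For almost every $Y\in\R^{n\times m}$, there is a rule that uses only $f(x^0)$ and the values $f(x^0+\Delta y^i)$, and that has the accuracy in Theorem \ref{thm:count}(i) for all smooth networks without feedback having at most $M$ modules of at most $d$ arguments.
\end{prop}

\begin{proof}
Let $\Sigma\subseteq\PP$ be the set of all $T_N$ arising from such networks. By \eqref{eq:chain}, it is a finite union of polynomial images of spaces of dimension at most $m/2$. It is invariant under scalar multiplication and under $R\mapsto R(\Delta\,\cdot)$. The closure $\mathcal K$ of $\Sigma-\Sigma$ is a semialgebraic cone of dimension at most $m$ with the same invariances.

Consider the pairs $(R,Y)$ in which $R\in\mathcal K$ has a unit coefficient vector and vanishes at every $y^i$. They form a semialgebraic set of dimension at most $(m-1)+m(n-1)<mn$. So for almost every $Y$, no nonzero $R\in\mathcal K$ vanishes at all the $y^i$. Compactness and invariance give a constant $\kappa'$ such that $\|R\|_\Delta\leq\kappa'\|R\|_S$ for all $R\in\mathcal K$ and all $\Delta>0$.

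Choose $\widehat R\in\Sigma$ whose root mean square misfit to the increments of $f$ is within $\Delta^{p+1}$ of the infimum. The misfit of $T_N$ is $O(\Delta^{p+1})$. Hence $\|\widehat R-T_N\|_\Delta\leq\kappa'\|\widehat R-T_N\|_S=O(\Delta^{p+1})$.
\end{proof}

Linear growth in $M$ cannot be avoided here. The polynomial $\psi$ in the proof of Theorem \ref{thm:count}(ii) can be computed by $2(p+1)\ell$ hidden two-argument modules, and it requires $\ell$ evaluations.

We finish by returning to visible outputs and to the use of calculus within an optimization method.

\begin{cor}[Evaluation complexity]\label{cor:opt}
Let $f$ be computed exactly by a network without feedback, with known wiring of width $r$. Suppose that known bounds $L$ and $\Gamma$ for $p=2$ are valid throughout $\R^n$. Let $L_{\nabla^2f}>0$ be a Lipschitz constant of $\nabla^2f$, let $F\geq f(x^0)-\inf f$ be finite, and let $\eta,\alpha\in(0,1)$. There is a method that uses
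\[
O\big(r^{3/2}L_{\nabla^2f}^{1/2}F\,\eta^{-3/2}+r^2\big)
\]
evaluations and, with probability at least $1-\alpha$, generates a point $x$ with
\[
\|\nabla f(x)\|\leq\eta,\qquad\nabla^2f(x)\succeq-C\sqrt{rL_{\nabla^2f}\,\eta}\ \Id.
\]
The constant $C$ and the implied constant are absolute.
\end{cor}

\begin{proof}
We use cubic regularization with reused Hessians, as in \cite{DG}. Let $\sigma\geq2L_{\nabla^2f}$, $\|g-\nabla f(x)\|\leq\delta_g$ and $\|H-\nabla^2f(\bar x)\|\leq\delta_H$. Let $s$ minimize $g^\top s+\frac12s^\top Hs+\frac\sigma6\|s\|^3$, and put
\[
\chi(x)=\max\big\{\sigma^{-1/2}\|\nabla f(x)\|^{3/2},\ -\sigma^{-2}\lambda_{\min}(\nabla^2f(x))^3\big\}.
\]
By \cite[Theorem 2.4]{DG}, there are absolute constants $a_1,a_2>0$ with
\[
f(x)-f(x+s)\geq a_1\big(\chi(x+s)+\sigma\|s\|^3\big)-a_2\Big(\frac{L_{\nabla^2f}^3\|x-\bar x\|^3+\delta_H^3}{\sigma^2}+\frac{\delta_g^{3/2}}{\sigma^{1/2}}\Big).
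\]
At each step, let $g$ be a network gradient with $p=1$, which costs $r+1$ evaluations. At the start of each group of $r$ steps, set $\bar x=x$ and let $H$ be a network Hessian, which costs $(r+1)(r+2)/2$ evaluations. Use fresh Gaussian directions each time.

Within a group, $\sum\|x-\bar x\|^3\leq r^3\sum\|s\|^3$. So for $\sigma=C^2rL_{\nabla^2f}$ with $C$ large, the terms in $\|s\|^3$ absorb those in $\|x-\bar x\|^3$. Put $\chi_0=\sigma^{-1/2}\eta^{3/2}$, and choose $\delta_g,\delta_H>0$ so that their terms total at most $a_1\chi_0/2$. Perform $I=\lfloor2F/(a_1\chi_0)\rfloor+1$ steps.

Proposition \ref{prop:random}(i) bounds $\kappa$, and Markov's inequality bounds $\Delta_S/\Delta$, uniformly in the current point. By Corollary \ref{cor:explicit}, a sufficiently small $\Delta$ makes all the estimates meet their tolerances with probability at least $1-\alpha$. On this event, some iterate has $\chi\leq\chi_0$, since otherwise $f$ would decrease by more than $F$. That iterate has the stated properties. The number of evaluations is $O(rI+r^2)$.
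\end{proof}

The quantities $n$, $N$, $L$, $\Gamma$ and $1/\alpha$ affect only the sampling radius in this proof, and $1/\Delta$ depends on them polynomially.

\section{Conclusion}\label{sec:conc}

For a function computed by a network of blackboxes with visible outputs, the cost of a Hessian is set by the width of the wiring. We proved that exactly $(r+1)(r+2)/2$ evaluations are needed, and obtained the corresponding count for every order. The network Hessian attains this count with no assumption on the ranks of the inner sample sets, and its error is controlled by the true sensitivities. The same formula handles feedback and unknown wiring, and it leads to an evaluation bound for nonconvex optimization with no explicit dependence on $n$.

Several questions remain. For Hessians of networks with $M$ two-argument modules, Theorem \ref{thm:det} and Proposition \ref{prop:hidden} place the worst-case deterministic count between a multiple of $\sqrt M$ and $10M+1$, and we do not know its order. We also do not know the exact count when only some outputs are visible. Finally, our results are theoretical. A natural next step is to test the network Hessian in a trust-region method that reuses earlier points.

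\end{document}
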